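# Single-particle entanglement between two ergodic subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly the eigenstates are entangled when two ergodic subsystems are joined. The subsystems are independent $N\times N$ GOE ($\beta=1$) or GUE ($\beta=2$) blocks, and the coupling is any matrix of bounded Hilbert–Schmidt norm. At a bulk energy, as $N\to\infty$, we obtain the full distribution of the single-particle entanglement entropy in terms of the transmission eigenvalues of the coupling. In this limit the average entropy is nondecreasing in each of them, $M$ channels give at most the average entropy of a random vector with $2M$ components, and at large conductance $g$ the average is $\log2-1/(2\beta g)+O(g^{-2})$. The distribution determines all the transmission eigenvalues, so no finite set of continuous parameters describes it. One parameter does suffice when the operator norm of the coupling tends to zero. We also prove a finite-size bound for lattices with bounded hopping and GOE or GUE noise in one half: the spectrally averaged entropy deficit is at least a constant times the noise strength divided by the area of the cut.

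## I. Introduction

A particle on a lattice divided into two parts entangles the occupation numbers of the parts [1]. Shekhar and Shukla [2] studied the resulting single-particle entanglement entropy (SPEE) for multiparametric Gaussian ensembles. They argued, with numerical support from the Anderson and Rosenzweig–Porter models, that one complexity parameter carries its statistics from the separable limit to those of a random vector. In their evolution equations the cut enters only through the numbers of sites on its two sides.

This suggests a question. Suppose each side is already fully ergodic. How entangled are the eigenstates, and how much does their entanglement reveal about the bonds that cross the cut?

The closest rigorous work is by Stone, Yang and Yin [3]. For Wigner blocks coupled by a matrix $V$ of polynomially small norm, they proved that bulk eigenvectors stay in one block if $\|V\|_{\rm HS}\le N^{-\epsilon}$ and are shared equally if $\|V\|_{\rm HS}\ge N^{\epsilon}$. They left open the regime $\|V\|_{\rm HS}\asymp1$, where the whole growth of the SPEE takes place. In physics, the sharing of energy between coupled rooms [4] and the local intensities in weakly coupled chaotic systems [5] have been studied by perturbation theory and supersymmetry.

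We solve this critical regime for two Gaussian blocks, real or complex, with no restriction on the rank of $V$ and no smallness assumption on its norm. The weights $P_A,P_B$ of an eigenstate have the limit law

$$P_A-P_B\overset d=\frac{\operatorname{Re}s}{\sqrt{1-(\operatorname{Im}s)^2}} .$$

Here $s$ is the reflection amplitude seen by an ideal one-channel probe attached to one block, when the other block is replaced by a perfect absorber.

We build on the time-delay theory of Brouwer, Frahm and Beenakker [6], extended to nonideal contacts in [7]. A relation between delay times and local eigenfunction intensities appears in [8]. Our passage to the limit follows the treatment of random Herglotz functions in [9]. The monotonicity we find is analogous to Poudevigne's theorem for reinforced processes [10], but has a different proof. The finite-size bound is in the spirit of the fluctuation arguments for band matrices [11].

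Sections II and III define the measure and the ensembles. Section IV recasts the eigenstates as a scattering problem. Section V derives the distribution and its consequences, and Section VI gives the finite-size bound. We conclude in Section VII.

## II. Single-particle entanglement measure

Let $\mathbb F=\mathbb R$ for $\beta=1$ and $\mathbb F=\mathbb C$ for $\beta=2$. The parts $A,B$ have $N$ sites each. For a unit vector $\psi=(\psi_A,\psi_B)$, put $P_A=|\psi_A|^2=1-P_B$. The SPEE is

$$S_A=-P_A\log P_A-P_B\log P_B\le\log2-2\left(P_A-\tfrac12\right)^2. \tag{1}$$

For a uniformly random vector, $P_A$ is ${\rm Beta}(\beta N/2,\beta N/2)$. The average SPEE is then

$$S_{\rm erg}(N)=\Psi(\beta N+1)-\Psi(\beta N/2+1)=\log2-\frac1{2\beta N}+O(N^{-2}),$$

where $\Psi$ is the digamma function.

We write $\Gamma_\nu$ for a gamma variable of shape $\nu$ and unit scale, different ones being independent. The circular ensemble C$\beta$E$(n)$ is the COE or CUE. It is characterized by invariance under $U\mapsto uUu'$ for all *admissible* pairs, meaning unitary $u,u'$ with $u'=u^T$ if $\beta=1$. For $U$ in this ensemble, set

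$$\mathcal R(U)=\{a:Ua=\bar a\}\quad(\beta=1),\qquad \mathcal R(U)=\mathbb C^n\quad(\beta=2).$$

For $\beta=1$ one can write $U=u^Tu$, and then $\mathcal R(U)=u^{-1}\mathbb R^n$.

## III. Hamiltonian and ensemble density

Let $W_A,W_B$ be independent $N\times N$ Hermitian matrices over $\mathbb F$, with density proportional to $\exp(-\beta N\operatorname{tr}W^2/4)$. Both ensembles below are multiparametric Gaussian ensembles in the sense of [2].

**(i) Two ergodic subsystems.** For a fixed matrix $V$ over $\mathbb F$, let

$$H=\begin{pmatrix}W_A&V\\V^*&W_B\end{pmatrix}.$$

Fix $E\in(-2,2)$, and put $\rho=\sqrt{4-E^2}/2\pi$ and $\mathfrak m=-E/2+i\pi\rho$. Fix a continuous, compactly supported $\chi\ge0$ of integral one. We average over the eigenpairs $(E_k,\psi_k)$ within a few level spacings of $E$:

$$\langle f\rangle_{N,V}=\tfrac12\,\mathbb E\sum_k\chi(e_k)f\big(P_A(\psi_k)\big),\qquad e_k=N\rho(E_k-E).$$

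If $v_1,\dots,v_M$ are the nonzero singular values of $V$, the transmission eigenvalues and the conductance are

$$T_j=\frac{4-E^2}{(v_j+1/v_j)^2-E^2}\in(0,1],\qquad g=\sum_jT_j. \tag{2}$$

We write $T$ also for $\operatorname{diag}(T_j)$, and put $r=\sqrt{1-T}$.

**(ii) A lattice with noise in one half.** Here $H=H_0+\sqrt\kappa\,(W_A\oplus0)$, with $H_0$ a fixed Hermitian matrix over $\mathbb F$ and $0<\kappa\le1$.

We use four known results.

* **(K1)** The Gaussian ensembles in the bulk, and the circular ensembles, have the same local eigenvalue limit $\mathrm{Sine}_\beta$, taken at unit density. Their eigenvectors are Haar distributed over $\mathbb F$ and independent of the eigenvalues. For $U$ in C$\beta$E$(N)$ and $n\ge1$, $\mathbb E|\operatorname{tr}U^n|^2\le2N$. The matrix $L=i(1+U)(1-U)^{-1}$ has density proportional to $|\det(L+i)|^{-\beta(N-1)-2}$ [12].
* **(K2)** For $z=E+i\eta$ with $0<\eta\le\eta_0$, the mean square difference between $N^{-1}\operatorname{tr}(W_A-z)^{-1}$ and its semicircle value is at most $C/(N\eta)^2$ [13].
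* **(K3)** In ensemble (i), for every $V$, the $n$-th factorial moment of the number of eigenvalues in an interval $J$ is at most $(CN|J|)^n$ [14].
* **(K4)** A mean-zero function on $U(n)$ that is $1$-Lipschitz in Hilbert–Schmidt norm has fourth moment at most $C/n^2$ [15]. Writing $U=u^Tu$ gives the same for the COE.

By (K3), the point processes $\{(e_k,P_A(\psi_k))\}$ are tight and their local counts are uniformly integrable. In any limit, the energies are almost surely distinct.

## IV. Scattering formulation of the eigenstates

In this section $M\ge1$ is fixed and the $v_j$ converge to positive limits. By invariance of the blocks, take $V=\operatorname{diag}(v_1,\dots,v_M,0,\dots)$.

For either block $W$, let $\mathcal G(z)$ be the upper left $M\times M$ corner of $(W-z)^{-1}$. Define

$$\mathcal G\Big(E+\frac{x}{N\rho}\Big)=-\frac E2+\pi\rho K(x),\qquad\Theta=\frac{K-i}{K+i}.$$

For real $x$ the matrix $\Theta$ is unitary, and its time-delay matrix is

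$$Q=-i\Theta^*\Theta'=2(K-i)^{-1}K'(K+i)^{-1}.$$

Put $\nu=\beta M/2$. Properties (a) and (b) below are due to [6]. We include a proof because we need a strong form of convergence.

**Lemma 1.** *As $N\to\infty$, $K$ converges in law to a meromorphic Herglotz function with*

$$\operatorname{Im}K(x)=\frac1\pi\sum_k\gamma_k\gamma_k^*\operatorname{Im}\frac1{x_k-x},$$

*where $\{x_k\}$ is $\mathrm{Sine}_\beta$ and the $\gamma_k$ are independent standard Gaussian vectors in $\mathbb F^M$. On a suitable probability space, $\Theta$ converges almost surely, uniformly on a complex neighbourhood of each bounded real interval. The limit has two properties.*

*(a) The processes $\Theta(\cdot)$ and $u\Theta(\cdot)u'$ have the same law for admissible $u,u'$.*

*(b) For fixed real $x$, given $\Theta(x)$, every unit $a\in\mathcal R(\Theta(x))$ satisfies $a^*Q(x)a\overset d=\pi\beta/\Gamma_{\nu+1}$.*

*Proof.* Take $U$ in C$\beta$E$(N)$, with blocks of sizes $M$ and $n=N-M$. We compare $K$ with

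$$K^{\rm c}(x)=i\left[\frac{1+e^{2\pi ix/N}U}{1-e^{2\pi ix/N}U}\right]_{11}. \tag{3}$$

By (K1), the poles and residues of both functions converge locally to those stated. Both also satisfy

$$\limsup_N\mathbb E\|K(iy)-i\|^2\le C/y\qquad(y\ge1).$$

Indeed, the corner of a Haar-conjugated matrix $F$ differs from $N^{-1}\operatorname{tr}F$ by at most $CN^{-2}\|F\|_{\rm HS}^2$ in mean square. For the Gaussian resolvent, use $\|F\|_{\rm HS}^2=\operatorname{Im}\operatorname{tr}F/\eta$ and (K2). For (3), expand in powers of $U$, which are orthogonal by phase invariance, and use (K1).

Herglotz functions bounded at one point form a compact set, so both sequences are tight. Every limit point has the stated spectral measure, and $K(iy)\to i$ in probability as $y\to\infty$. This fixes the constant and linear terms of its Nevanlinna representation. The two sequences therefore have the same limit.

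The residues have rank one and nonzero limits. After multiplication by $\prod(x_k-x)$ over nearby poles, the determinant and adjugate of $K+i$ converge uniformly, and the limiting determinant has no real zero. Cramer's rule gives the convergence of $\Theta$.

It remains to check (a) and (b) using (3). By the Schur complement formula,

$$\Theta^{\rm c}(x)=\operatorname{Red}(e^{2\pi ix/N}U),\qquad\operatorname{Red}U=U_{11}+U_{12}(1-U_{22})^{-1}U_{21}. \tag{4}$$

The substitution $U\mapsto(u\oplus1)U(u'\oplus1)$ proves (a). It also shows that $\operatorname{Red}U$ is C$\beta$E$(M)$.

By phase invariance it suffices to prove (b) at $x=0$. There $K=L_{11}$ and $K'=\frac\pi N(1+L^2)_{11}$. Put

$$\Phi=L_{21}(1+K^2)^{-1/2},\qquad w=(1+K^2)^{1/2}(K+i)^{-1}.$$

Then $w$ is unitary, $w^2=\Theta$, and $w\mathcal R(\Theta)=\mathbb F^M$. Using $(1-U)(L+i)=2i$ for the second identity, we get

$$Q=\frac{2\pi}Nw^*(1+\Phi^*\Phi)w,\qquad(1-U_{22})^{-1}U_{21}=\Phi w. \tag{5}$$

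The Schur complement of $K+i$ in $L+i$ has imaginary part $1+\Phi\Phi^*$. Integrate the density of $L$ over $L_{22}$, by a shift and a congruence with $(1+\Phi\Phi^*)^{1/2}$. The Jacobian is $\det(1+\Phi\Phi^*)^{\beta(n-1)/2+1}$. Thus $\Phi$ is independent of $K$, with density proportional to

$$\det(1+\Phi\Phi^*)^{-\beta(N+M-1)/2-1}. \tag{6}$$

Integrating out a column raises the exponent by $\beta/2$. For a unit $e\in\mathbb F^M$, the vector $\Phi e$ therefore has density proportional to $(1+|\cdot|^2)^{-\beta N/2-1}$. Hence $|\Phi e|^2\overset d=\Gamma_{\beta n/2}/\Gamma_{\nu+1}$, and (5) gives (b). ∎

We now join the blocks. Let $\phi_\alpha$, for $\alpha=A,B$, be the first $M$ components of $\psi_\alpha$. With $v=\operatorname{diag}(v_j)$, the eigenvalue equation reads

$$(W_\alpha-z)\psi_\alpha=j_\alpha,\qquad j=-\mathcal V\phi,\qquad\mathcal V=\begin{pmatrix}0&v\\v&0\end{pmatrix}.$$

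Put $a=\phi-\bar{\mathfrak m}j$ and $b=\phi-\mathfrak mj$. Since $\phi_\alpha=\mathcal G_\alpha j_\alpha$ and $|\psi_\alpha|^2=j_\alpha^*\mathcal G_\alpha'j_\alpha$,

$$b_\alpha=\Theta_\alpha a_\alpha,\qquad|\psi_\alpha|^2=\frac N{2\pi}\tau_\alpha,\qquad\tau_\alpha=a_\alpha^*Q_\alpha a_\alpha. \tag{7}$$

These relations extend through the poles of $\mathcal G_\alpha$, because almost surely no eigenvector of $W_\alpha$ vanishes on the first $M$ sites.

The condition $j=-\mathcal V\phi$ becomes $a=\mathcal Cb$, with $\mathcal C=(1+\bar{\mathfrak m}\mathcal V)(1+\mathfrak m\mathcal V)^{-1}$. In channel $j$ this is a symmetric unitary $2\times2$ matrix, whose off-diagonal entry has modulus $2\pi\rho v_j/|1-\mathfrak m^2v_j^2|=\sqrt{T_j}$.

The zeros of $\det(1-\mathcal C(\Theta_A\oplus\Theta_B))$ are real. Since $Q_\alpha>0$, they are the $e_k$ with the correct multiplicities. By Lemma 1 and Hurwitz's theorem they converge, and by (K3) their limits are simple. The null vectors and the weights $P_A=\tau_A/(\tau_A+\tau_B)$ then converge too.

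By uniform integrability, $\lim\langle f\rangle_{N,V}$ can be computed with the limiting $\Theta_A,\Theta_B$. Property (a) absorbs the phases of $\mathcal C$, so we may take

$$a_A=rb_A+\sqrt T\,b_B,\qquad a_B=\sqrt T\,b_A-rb_B. \tag{8}$$

## V. Dependence of the single-particle entanglement on the coupling

Take $U$ in C$\beta$E$(M+1)$, with indices $0$ and $\bullet=\{1,\dots,M\}$. Define

$$s=U_{00}+U_{0\bullet}\,r\,(1-U_{\bullet\bullet}r)^{-1}U_{\bullet0}. \tag{9}$$

Equivalently, $U(1,rb)=(s,b)$ for some vector $b$. Unitarity gives

$$1-|s|^2=\sum_jT_j|b_j|^2. \tag{10}$$

By invariance, the phase of $s$ is uniform and independent of $|s|$. Let $\mu_T$ be the law of

$$P_A=\frac12\left(1+\frac{\operatorname{Re}s}{\sqrt{1-(\operatorname{Im}s)^2}}\right), \tag{11}$$

and let $\langle S_A\rangle_T$ be the average SPEE under $\mu_T$.

**Theorem 1.** *In ensemble (i), for every $|E|<2$, every $C_0<\infty$ and every continuous $f$ on $[0,1]$,*

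$$\lim_{N\to\infty}\ \sup_{\|V\|_{\rm HS}\le C_0}\big|\langle f\rangle_{N,V}-\mu_{T(V)}(f)\big|=0.$$

*Moreover,*

$$\langle S_A\rangle_T=\mathbb E\log\left(1+\sqrt{1-|s|^2}\right). \tag{12}$$

The case $V=0$ is immediate, since then $|s|=1$ and $P_A\in\{0,1\}$. Subsection A treats fixed rank, and Subsection B removes that restriction.

### A. Distribution for finitely many channels

*Counting the eigenstates.* Solving (7) and (8) on the side $A$ gives $a_A=Zb_B$ and $a_B=\tilde\Theta b_B$, where

$$Z=(1-r\Theta_A)^{-1}\sqrt T,\qquad\tilde\Theta=\sqrt T\,\Theta_AZ-r.$$

The matrix $\tilde\Theta$ is unitary, and symmetric if $\beta=1$.

Differentiate in $x$ with $b_B$ fixed. Unitarity of (8) gives $a_A^*a_A'+a_B^*a_B'=b_A^*b_A'$, while (7) gives $b_A^*b_A'=a_A^*a_A'+i\tau_A$. Hence $-i\tilde\Theta^*\tilde\Theta'=Z^*Q_AZ$. Each eigenphase of $\Theta_B\tilde\Theta$ therefore has derivative $\tau_A+\tau_B$, evaluated on its unit eigenvector $b_B$.

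Eigenstates occur when an eigenphase lies in $2\pi\mathbb Z$. By (a), we may multiply $\Theta_B$ by an independent uniform phase. Averaging over that phase gives

$$\lim_N\langle f\rangle_{N,V}=\frac M{4\pi}\int\chi(x)\,\mathbb E\left[(\tau_A+\tau_B)f\Big(\frac{\tau_A}{\tau_A+\tau_B}\Big)\right]dx, \tag{13}$$

where $b_B$ is now a uniformly chosen eigenvector of $\Theta_B(x)\tilde\Theta(x)$.

*The law at fixed $x$.* The matrix $\Theta_B$ is circular and independent of the side $A$. So $b_B$, with a suitable phase, is uniform on the unit sphere of $\mathcal R(\tilde\Theta)$. For $\beta=1$ this follows by writing $\tilde\Theta=u^Tu$ and using the real eigenvectors of the COE matrix $u\Theta_Bu^T$.

To apply (b) when $\beta=1$, two reality conditions are needed. First, $a_B=\bar b_B$, so $a_B$ is a phase multiple of a vector in $\mathcal R(\Theta_B)$. Second, the map $(a,b)\mapsto(\bar b,\bar a)$ preserves (8) and $b_A=\Theta_Aa_A$. It fixes $b_B$, which determines the solution, so $a_A\in\mathcal R(\Theta_A)$.

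Thus, for both values of $\beta$,

$$(\tau_A,\tau_B)\overset d=\left(\frac{\pi\beta R}{\Gamma_{\nu+1}},\frac{\pi\beta}{\Gamma'_{\nu+1}}\right),\qquad R=|Zb_B|^2,$$

with $R$ independent of the gamma variables. Weighting by $\tau_B$, whose mean is $2\pi/M$, turns $\Gamma'_{\nu+1}$ into $\Gamma_\nu$. Equation (13) becomes

$$\lim_N\langle f\rangle_{N,V}=\mathbb E\left[\frac{1+X}2f\Big(\frac X{1+X}\Big)\right],\qquad X=R\,\frac{\Gamma_\nu}{\Gamma_{\nu+1}}. \tag{14}$$

*Identification with the probe.* Apply (4)–(6) to the matrix $U$ in (9), with the index $0$ as second block, so that $n=1$. The row vector $\Phi$ is isotropic and independent of the circular matrix $\Theta=\operatorname{Red}U$. By (6), $|\Phi|^2\overset d=\Gamma_\nu/\Gamma_{\nu+1}$.

Let $\hat r$ extend $r$ by $\hat r_{00}=1$, and put $F=(1-\hat rU)^{-1}$. Block inversion and (5) give

$$F_{00}=\frac1{1-s},\qquad F_{0\bullet}\sqrt T=\Phi wZ,$$

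with $Z$ built from $\Theta$. The $00$ entry of the identity $F+F^*-1=F(1-\hat r^2)F^*$ reads $\operatorname{Re}\frac{1+s}{1-s}=|\Phi wZ|^2$.

In an orthonormal basis of $\mathcal R(\tilde\Theta)$, the map $wZ$ is a square matrix over $\mathbb F$. It has the same singular values as its adjoint. Therefore

$$X\overset d=\operatorname{Re}\frac{1+s}{1-s}=\frac{1-|s|^2}{|1-s|^2}. \tag{15}$$

Realize $X$ by (15), write $s=|s|e^{i\theta}$, and put $\varphi=\arg(e^{i\theta}-|s|)$. With $P_A=X/(1+X)$,

$$\frac{d\varphi}{d\theta}=\frac{1+X}2,\qquad\frac{P_A-P_B}{2\sqrt{P_AP_B}}=\frac{X-1}{2\sqrt X}=\frac{|s|\cos\varphi}{\sqrt{1-|s|^2}}.$$

The weight in (14) makes $\varphi$ uniform, so (14) equals $\mu_T(f)$.

Finally, $\mu_T$ is symmetric, so $\langle S_A\rangle_T=2\mu_T(-P_B\log P_B)=\mathbb E\log(1+X)$. Here $1+X=2(1-|s|\cos\theta)/|1-s|^2$. Integration over $\theta$ gives (12).

### B. Couplings of arbitrary rank

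Take $V=\operatorname{diag}(v_1,\dots,v_N)$ with $\|V\|_{\rm HS}\le C_0$, now allowing zeros. Put $G=(H-z)^{-1}$ and $m_\alpha=N^{-1}\operatorname{tr}G_{\alpha\alpha}$.

**Lemma 2.** *Let $\hat G$ be the $4\times4$ block of $G$ on the endpoints of two of these $N$ bonds. Fix $\zeta$ with $\operatorname{Im}\zeta>0$. At $z=E+\zeta/(N\rho)$, every moment of $\|\hat G\|$ is bounded uniformly in $N$, $V$ and the bonds.*

*Proof.* First raise $\operatorname{Im}z$ to $y/N$, with $y_0\le y\le cN$, where $y_0$ is large and $c$ is small. By (K3), $\Xi=N^{-2}\|G\|_{\rm HS}^2$ is $O(1/y)$ in every $L^p$. From $(H-z)G=1$,

$$D:=1+zm_A+m_A^2=N^{-1}\operatorname{tr}W_AG_{AA}+m_A^2+N^{-1}\operatorname{tr}VG_{BA}.$$

The last term is at most $C_0\Xi^{1/2}$ in modulus. Gaussian integration by parts in the first term cancels $m_A^2$ and gives

$$\mathbb E|D|^{2p}\le C_p\,\mathbb E\left[(\Xi^{1/2}+\Xi)|D|^{2p-1}+(1+|m_A|)\,\Xi^{3/2}|D|^{2p-2}\right].$$

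Since $|m_A|\le C(1+|D|)$, Hölder's inequality gives $D=O(y^{-1/2})$ in every $L^p$. The roots of $1+zm+m^2$ are close to $\mathfrak m$ and $\bar{\mathfrak m}$, and $\operatorname{Im}m_A>0$. Hence $\operatorname{Im}m_A\ge\pi\rho/2$ outside an event of probability $C_py^{-p}$. The same holds for $B$.

Let $G^\circ$ be the resolvent with the four sites removed. The Schur formula gives $-\operatorname{Im}\hat G^{-1}\ge h^*(\operatorname{Im}G^\circ)h$, where $h$ consists of four independent centred Gaussian columns. The trace norm of $G-G^\circ$ is at most $4N/y$. So in every $L^p$ this quadratic form is within $O(y^{-1/2})$ of a diagonal matrix with entries $\operatorname{Im}m_\alpha$. It follows that $\mathbb P(\|\hat G\|>C)\le C_py^{-p}$.

With $\eta=\operatorname{Im}z$, we have $\|\partial_\eta\hat G\|\le\|\hat G\|/\eta$. At the original $z$, therefore, $\mathbb P(\|\hat G\|>Cy)\le C_py^{-p}$. Together with $\|\hat G\|\le CN$, this proves the lemma. ∎

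Let $\mathcal F(v)$ be the expectation of a smooth compactly supported function of finitely many values $\operatorname{Im}m_\alpha(E+\zeta_l/(N\rho))$. It is symmetric in the $v_j$ and even in each.

An $n$-th derivative of $m_\alpha$ in two variables $v_j,v_k$ is bounded by $C\|\hat G\|^n$, because $G^*G=\operatorname{Im}G/\eta$. By Lemma 2, the corresponding derivatives of $\mathcal F$ up to order three are uniformly bounded. Taylor expansion at $v_j=v_k=0$, where the two pure second derivatives agree, gives

$$\left|\frac{\partial\mathcal F}{\partial(v_j^2)}-\frac{\partial\mathcal F}{\partial(v_k^2)}\right|\le C\epsilon\qquad(v_j,v_k\le\epsilon). \tag{16}$$

Define $V^\epsilon$ as follows. Keep the singular values above $\epsilon$. Replace the others, at fixed sum of squares, by values equal to $\epsilon$ and one smaller remainder. Then delete the remainder. Linear interpolation in the $v_j^2$ and (16) show that the replacement changes $\mathcal F$ by $O(\epsilon)$. The deletion also costs $O(\epsilon)$.

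Now take any sequences $N\to\infty$, $\epsilon\to0$ and $V$. Pass to a subsequence along which the point processes for $V$ and $V^\epsilon$ both converge. We have

$$\operatorname{Im}m_\alpha=\rho\sum_kP_\alpha(\psi_k)\operatorname{Im}\frac1{e_k-\zeta},$$

and (K3) controls the tails of this sum. So the pair of measures $\sum_kP_\alpha(\psi_k)\delta_{e_k}$ has the same limit law for $V$ and $V^\epsilon$. The limiting energies are distinct, so these measures determine the point process. By uniform integrability,

$$\omega(\epsilon):=\limsup_N\sup_V\big|\langle f\rangle_{N,V}-\langle f\rangle_{N,V^\epsilon}\big|\longrightarrow0\qquad(\epsilon\to0). \tag{17}$$

The rank of $V^\epsilon$ is at most $C_0^2/\epsilon^2$, and its nonzero singular values lie in $[\epsilon,C_0]$. By compactness, Subsection A applies uniformly to these matrices. Applying (17) and Subsection A to a fixed list of singular values also gives $|\mu_{T(V)}(f)-\mu_{T(V^\epsilon)}(f)|\le\omega(\epsilon)$. The triangle inequality completes the proof of Theorem 1. ∎

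**Corollary.** *If $\|V\|\to0$ and $\|V\|_{\rm HS}^2\to\lambda\in(0,\infty)$, then for given $\beta$ the limit law depends only on $g=(4-E^2)\lambda$. It is given by the expectation in (14), with*

$$X=\frac1\pi\sum_k\frac{y\,|\gamma_k|^2}{x_k^2+y^2},\qquad y=\frac g{4\pi},$$

*where $\{x_k\}$ is $\mathrm{Sine}_\beta$ and the $\gamma_k$ are independent standard Gaussians in $\mathbb F$.*

*Proof.* By (17) we may take $M\to\infty$ equal channels with $MT_j\to g$. Write $r=e^{-2\pi y/(M+1)}$, so that $y\to g/4\pi$. By (4), $rs$ is the one-channel function $\Theta^{\rm c}(iy)$ in dimension $M+1$. The proof of Lemma 1 gives its limit, for which (15) equals $\operatorname{Im}K(iy)$. ∎

By conditioning, this covers independent centred Gaussian couplings of variance $\lambda/N^2$. That is the Brownian evolution of the coupling from two separated ergodic halves, and for it a single parameter is exact.

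For $\beta=2$ one may insert the published law of reflection from an absorbing cavity [16]. The variable $u=(P_A-P_B)/(2\sqrt{P_AP_B})$ then has density

$$\sqrt{g/\pi}\;e^{-gu^2}\left[1+(1-e^{-g})\Big(u^2-\frac1{2g}\Big)\right].$$

This has the form of the bond kernel of the unitary supersymmetric sigma model [17], which provides an independent check. We do not use it below.

### C. Growth with the transmission

We now allow $T_j=0$ in (9). Setting $r_j=1$ replaces $U$ by a reduction of the form (4), which is again circular, so a closed channel can be omitted. By dominated convergence, $\mu_T$ and the law of $s$ are continuous on $[0,1]^M$.

**Theorem 2.** *For continuous concave $f$, $\mu_T(f)$ is nondecreasing in every $T_j$. In particular,*

$$\langle S_A\rangle_T\le S_{\rm erg}(M).$$

*Equality holds when all $T_j=1$, and then $P_A$ is ${\rm Beta}(\beta M/2,\beta M/2)$.*

*Proof.* Let $r_1,\dots,r_M$ be complex with $|r_j|<1$. For almost every $U$, the amplitude $s$ is holomorphic in $r$ and $|s|<1$. Thus $X=\operatorname{Re}\frac{1+s}{1-s}$ is pluriharmonic.

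The function $-\frac{1+X}2f(\frac X{1+X})$ is convex in $X$. Its expectation $-\mu_T(f)$ is therefore plurisubharmonic in $r$. Phases and permutations of the $r_j$ can be absorbed into $U$. A plurisubharmonic function on the polydisc that depends only on the moduli is nondecreasing in each modulus and convex in their logarithms. This proves monotonicity.

If all $T_j=1$, then $R=1$ in (14), which gives the Beta law. ∎

However large the two subsystems are, $M$ perfect bonds thus entangle them only as much as a random vector on $2M$ sites. One bond gives at most $2\log2-1$ for $\beta=1$ and $1/2$ for $\beta=2$. By (2), the optimal bond strength is $v=1$, and the strengths $v$ and $1/v$ give the same law.

### D. SPEE average and the conductance

**Theorem 3.** *There is an absolute constant $C$ such that, for every $M$ and every $T$ with $g>0$,*

$$\left|\log2-\langle S_A\rangle_T-\frac1{2\beta g}\right|\le\frac C{g^2},\qquad\langle S_A\rangle_T\le\log(1+\sqrt g).$$

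*Proof.* We prove a uniform version of the Hauser–Feshbach formula [18] for $\mathbb E|s|^2$. The first step is

$$\mathbb E|s|^4\le C/g^2. \tag{18}$$

The function $|s|^4$ is plurisubharmonic in $r$. As above, its mean is symmetric, convex and nonincreasing in the variables $\ell_j=-\log(1-T_j)$.

Replace $T_j$ by $\min(T_j,\frac12)$, so that $\ell_j\le\log2$ and $\sum\ell_j\ge g/2$. At fixed sum, concentrate the $\ell_j$ into $n$ values equal to $\log2$ and one remainder. Then close the remaining channel. None of these steps decreases $\mathbb E|s|^4$, and $n+1\ge g/2$. For $n$ channels with $T_j=\frac12$, the amplitude (9) has mean zero and a bounded Lipschitz constant. Now (K4) gives (18).

Fix $j$, and eliminate all channels except $0$ and $j$ from $U(1,rb)=(s,b)$. This gives $(s,b_j)=\sigma(1,r_jb_j)$ for a $2\times2$ contraction $\sigma$, so

$$b_j=\frac{\sigma_{j0}}{1-r_j\sigma_{jj}},\qquad s=\sigma_{00}+r_j\sigma_{0j}b_j.$$

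The law of $\sigma$ is invariant under admissible pairs, and $\sigma$ is symmetric if $\beta=1$. Schur orthogonality gives $\mathbb E|\sigma_{j0}|^2=\frac\beta2\mathbb E|\sigma_{00}|^2$. Equivalence of norms gives $\mathbb E\|\sigma\|^4\le C\,\mathbb E|\sigma_{00}|^4$. The latter is $O(g^{-2})$ by (18), because $\sigma_{00}$ is $s$ with $T_j$ raised to one.

Put $q=|\sigma_{j0}|^2/(1-r_j^2|\sigma_{jj}|^2)$. Since $\sigma$ is a contraction, $q\le\min(1,2\|\sigma\|^2)$. Averaging over the phase of channel $j$ yields

$$\mathbb E|b_j|^2=\mathbb Eq=\mathbb E|\sigma_{j0}|^2+r_j^2\,\mathbb E\,q|\sigma_{jj}|^2,\qquad\mathbb E|s|^2=\mathbb E|\sigma_{00}|^2+r_j^2\,\mathbb E\,q|\sigma_{0j}|^2.$$

Hence $\mathbb E|b_j|^2=\frac\beta2\mathbb E|s|^2+O(g^{-2})$. Substitution in (10) gives $\mathbb E|s|^2=2/(\beta g)+O(g^{-2})$. By (12), the deficit is $\frac14\mathbb E|s|^2+O(\mathbb E|s|^4)$, which proves the first claim.

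Since $q\le1$, (10) also gives $\mathbb E(1-|s|^2)\le g$. Jensen's inequality in (12) proves the second. ∎

### E. Number of parameters

**Theorem 4.** *For given $\beta$, the law of $S_A$ under $\mu_T$ determines the nonzero $T_j$ with their multiplicities. Consequently, for $M$ channels, this law is not a function of fewer than $M$ continuous real functions of $T$.*

*Proof.* Omit the closed channels. The case $M=0$ is recognized by $S_A=0$.

Since $\mu_T$ is symmetric, the law of $S_A$ determines $\mu_T$, and hence the law of $X$ in (14). The variable $R$ is bounded above and away from zero. So for $p>0$, $\mathbb EX^p$ is finite exactly when $p<\nu+1$, which determines $M$. Dividing $\mathbb EX^{ik}$ by its nonvanishing gamma factors then determines the law of $R$.

In the notation of Subsection A, put

$$\xi=\frac{(a_A+b_A,\ a_A-b_A)}{2|a_A|},\qquad c_j=\frac{1-r_j}{1+r_j},\qquad\mathcal D=\operatorname{diag}(c_j)\oplus\operatorname{diag}(c_j^{-1}).$$

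Let $J$ exchange the two halves of $\xi$. Since $|a_A|=|b_A|$, we have $|\xi|=1$ and $\xi^*J\xi=0$. From $\sqrt T\,b_B=a_A-rb_A$,

$$1/R=\xi^*\mathcal D\xi.$$

For $\beta=1$, $\xi$ ranges over the unit sphere $\mathcal M$ of $\mathbb R^M\oplus i\mathbb R^M$. For $\beta=2$, it ranges over $\mathcal M=\{|\xi|=1,\ \xi^*J\xi=0\}$.

Given $\Theta_A$, the direction of $a_A=Zb_B$ has a positive density on the sphere of $\mathcal R(\Theta_A)$, jointly smooth in both variables. The map from this pair to $\xi$ is an equivariant map of compact homogeneous spaces. Thus $\xi$ has a smooth positive density on $\mathcal M$.

A critical point of $\xi^*\mathcal D\xi$ satisfies $\mathcal D\xi=c\xi+c'J\xi$, with $c>0$ and $c'$ real; the last term is absent for $\beta=1$. Since $\mathcal DJ\mathcal D=J$, we get $0=(\mathcal D\xi)^*J\mathcal D\xi=2cc'$. So the critical points are eigenvectors of $\mathcal D$.

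Suppose $c<1$ occurs $n\ge1$ times among the $c_j$. Its critical set is a sphere of dimension $\beta n-1$. The Hessian is the restriction of $2(\mathcal D-c)$ to the tangent space of $\mathcal M$, which is $\mathcal D$-invariant. It is therefore nondegenerate normal to the sphere, with constant signature.

For a narrow smooth cutoff $\vartheta$ with $\vartheta(c)=1$, stationary phase gives

$$\left|\mathbb E\,\vartheta(1/R)e^{ik/R}\right|\asymp k^{-(\dim\mathcal M-\beta n+1)/2}\qquad(k\to\infty).$$

If $c<1$ is not among the $c_j$, the decay is faster than any power. The law of $R$ thus determines every $T_j<1$ and its multiplicity, and the remaining $T_j$ equal one.

The last assertion follows because no nonempty open subset of $\mathbb R^M$ injects continuously into $\mathbb R^{M-1}$. ∎

## VI. Finite-size analysis

Theorem 2 concerns $N\to\infty$ at fixed $M$. On a lattice, $M$ is the area of the cut and grows with $N$. The next bound holds at every size and needs no ergodicity of $H_0$.

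**Theorem 5.** *In ensemble (ii), let $I\subset\mathbb F^A$ be a subspace of codimension $M$, with $1\le M\le N/2$ and orthogonal projection $1_I$. Assume $H_0I\subset\mathbb F^A$ and $\|[H_0,1_I]\|\le1$. Then, with an absolute constant $c>0$,*

$$\frac1{2N}\,\mathbb E\sum_k\big(\log2-S_A(\psi_k)\big)\ge\frac{c\,\kappa}M.$$

*Proof.* Put $W=\sqrt\kappa\,W_A\oplus0$. Outside a proper algebraic set of $W$, the number of distinct eigenvalues of $H$ is maximal. Every degenerate eigenspace then lies in $\mathbb F^B$, since otherwise a small rank-one perturbation in $A$ would split it.

Fix $k$. Let $\Omega_k$ be the open set of $W$ on which the $k$-th eigenvalue is simple and $p=|1_I\psi_k|^2>0$. Write $\psi=\psi_k$, $u=1_I\psi/\sqrt p$, $\Pi=uu^*$ and $\tilde H=H-E_k$. Consider the flow

$$\tilde H\mapsto e^{t\Pi}\tilde He^{t\Pi},\qquad\text{with generator}\quad\xi=\Pi\tilde H+\tilde H\Pi.$$

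It changes only the $AA$ block. Congruence preserves inertia, so the flow fixes $E_k$ and stays in $\Omega_k$ for all $t$. The eigenvector becomes proportional to $e^{-t\Pi}\psi$. Hence $\Pi$ is constant, and

$$\dot p=-2p(1-p),\qquad\dot P_A=-2pP_B.$$

The divergence of $\xi$ can be computed exactly. For a Hermitian variation $Y$ of the $AA$ block,

$$d\xi[Y]=\{\Pi,Y\}-2(\psi^*Y\psi)\Pi+\{d\Pi[Y],\tilde H\},$$

where braces denote the anticommutator. As linear maps of $Y$, the first two terms have traces $2+\beta(N-1)$ and $-2p$.

In the third term, $d\Pi=yu^*+uy^*$. Here $y$ is the projection of $-p^{-1/2}\tilde H^+Y\psi$ onto $I\ominus u$, and $\tilde H^+$ is the pseudoinverse. We compute its trace by composing the two factors in the opposite order. For $y\in I\ominus u$ and $Y=\{yu^*+uy^*,\tilde H\}$, one has $Y\psi=\sqrt p\,\tilde Hy$, so the composition is $y\mapsto-y$. Its trace is $-\beta(N-M-1)$. The terms proportional to the volume cancel:

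$$\operatorname{div}\xi=\beta M+2-2p. \tag{19}$$

The flow is complete, so integration by parts along it produces no boundary terms. For the smooth, polynomially bounded functions $F$ used below,

$$\mathbb E[\dot F;\Omega_k]=\mathbb E[F\mathcal Z;\Omega_k],\qquad\mathcal Z=\frac{\beta N}{2\kappa}\operatorname{tr}W\xi-\operatorname{div}\xi. \tag{20}$$

Since $\dot\xi=\xi+2\Pi\tilde H\Pi$ and $\operatorname{tr}\xi^2\le4|\tilde Hu|^2$,

$$\dot{\mathcal Z}\le\mathcal Z+\beta M+2+\frac{\beta N}\kappa\left(2|\tilde Hu|^2+\|W\|\,|u^*\tilde Hu|\right).$$

Now $\sqrt p\,\tilde Hu=[H,1_I]\psi$. This commutator has rank at most $2M$ and norm at most $1+\|W\|$. Summing over the eigenvectors gives

$$\sum_kp\,|\tilde Hu|^2\le2M(1+\|W\|)^2,\qquad\sum_kp\,|u^*\tilde Hu|\le2M(1+\|W\|).$$

Write $\overline F=(2N)^{-1}\sum_k\mathbb E[F;\Omega_k]$. Take $F=p\mathcal Z$ in (20), and use $|\mathcal Z|\le(1+\mathcal Z^2)/2$ and $\mathbb E\|W\|^2\le C$. This yields

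$$\overline{p\mathcal Z^2}\le CM/\kappa.$$

Next take $F=p\delta$, where $\delta=P_A-\frac12$. Then $\dot F=-p^2+2p(2p-1)\delta$, so (20) and the Cauchy–Schwarz inequality give

$$\overline{p^2}\le\left(2+\sqrt{CM/\kappa}\right)\left(\overline{\delta^2}\right)^{1/2}.$$

Finally $\overline p=(N-M)/2N\ge\frac14$, so $\overline{p^2}\ge\frac1{16}$. Thus $\overline{\delta^2}\ge c\kappa/M$, and (1) completes the proof. ∎

As an example, let $H_0$ be a nearest-neighbour Anderson Hamiltonian on a periodic cube of even side $L\ge8$ in $d$ dimensions. Allow any potential and hopping of modulus at most one, and cut the cube horizontally as in [2]. Take $I$ to be spanned by the sites of $A$ with no neighbour in $B$, so that $M=2L^{d-1}$. The average deficit is then at least $c\kappa L^{1-d}/2$, whereas a random vector has a deficit of order $L^{-d}$. By conditioning, the bound survives the addition of any independent noise inside $B$.

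## VII. Conclusion

For two large Gaussian subsystems with a coupling of bounded Hilbert–Schmidt norm, the bulk SPEE distribution is given by (9) and (11), and it carries exactly the same information as the transmission eigenvalues. This locates the range of the single-parameter description proposed in [2] within this class. With the conductance as parameter, it is exact when all singular values of the coupling tend to zero, and it gives the leading deficit of the average at large conductance. For general couplings it fails for the distribution, as does any description by finitely many continuous parameters.

We have not treated non-Gaussian blocks or the rings of several blocks considered in [3]. Theorem 5 also requires $\kappa>0$. Whether the area of the cut imposes the same bound on the Anderson model without added noise is not settled here.
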